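# Approximation Schemes for Minimizing Expected Time to Search for an Object with a Disk or Square Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot whose sensor covers a disk or an axis-aligned square moves freely in the plane. It looks for a stationary target that is uniformly distributed in a polygonal region. The best known algorithm for minimizing the expected detection time, due to Nguyen, loses a factor of at least 24 and an additive constant. For every fixed $\varepsilon>0$, we compute in pseudopolynomial time a route that is within a factor $1+\varepsilon$ of optimal, with no additive term. This holds for both sensor shapes, under arbitrary or rectilinear motion.

For the disk, the running time is a function of $\varepsilon$ times a fixed polynomial in the input length and the extent of the instance. For the square, the exponent depends on $\varepsilon$, and the time also grows with the denominators of the coordinates. Unless P = NP, the dependence on $1/\varepsilon$ cannot be made polynomial.

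## 1 Introduction and Related Work

A drone looking for a lost hiker, or a probe scanning a plate for a crack, finds its target only by passing close to it. The usual geometric model is the *lawn mowing problem* of Arkin, Fekete and Mitchell [1], in which a disk or a square must sweep a region along a shortest route. The length of the route measures the worst case of the search. We consider a random target and minimize the *expected* time until it is found.

Nguyen [11] gave the first guarantee for this objective. From a $c$-approximation for mowing a prescribed amount of area, he obtains in pseudopolynomial time a route with expected detection time at most $8c\,\mathrm{OPT}+2c$. Up to a factor $1+\varepsilon$, his values of $c$ are $3$ for a square with rectilinear motion, $6/\sqrt{2+\sqrt2}$ for a square with arbitrary motion, and $2\sqrt3$ for a disk. The resulting factors lie between 24 and 28, and he asks whether the additive term can be removed. We know of no later improvement. Related work treats visibility-based search with a quota or a budget [9], and imperfect sensing at finitely many sites [4].

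If the target lies at one of finitely many points that must be visited exactly, we have the minimum latency problem. In the plane, Arora and Karakostas [3] gave a quasi-polynomial approximation scheme for it, Sitters [12] a polynomial one, and Skachkov and Dorn [13] one whose exponent does not depend on $\varepsilon$. These results do not apply here, because we have a continuum of targets whose detection neighborhoods overlap without bound. The scheme of Dumitrescu and Mitchell [6] for TSP with neighborhoods is designed for disjoint disks. The lawn mowing scheme of Fekete, Mitchell and Schmidt [7] concerns complete coverage of polyominoes by discrete scans, each of which has a cost.

Our results are as follows. Here $N$ is the extent of the instance in sensor radii, $Q$ is the largest denominator of a coordinate, and $B$ is the input length.

1. For a disk sensor, we compute a route with expected detection time at most $(1+\varepsilon)\mathrm{OPT}$ in time $f(\varepsilon)(N+B)^{O(1)}$ (Theorem 3).
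2. For a square sensor, we obtain the same guarantee in time $(NQ)^{f(\varepsilon)}B^{O(1)}$ (Theorem 3).
3. Unless P = NP, the guarantee cannot be achieved in time polynomial in $N$, $Q$, $B$ and $1/\varepsilon$, even in a simple polygon (Theorem 2).

We use several known ideas. Restarting the search at widely spaced times with an averaged offset is due to Sitters [12]. The shifted dissection with portals and patching is due to Arora [2]. Paying to cover everything near a cut is in the spirit of [6–8], and rounding table entries in every cell is similar to [13]. Two further ingredients handle continuous sensing. For the disk, a slightly longer route through grid points covers everything that a given route covers. For the square, we subdivide all unit squares of a block simultaneously, so that subproblems interact only through rectangles.

## 2 Preliminaries

The region $R$ is a polygonal region with rational vertices. It may have holes and several components. The robot starts at the origin $s$ and may leave $R$. We scale the instance so that the sensor $\chi$ is either the disk of radius 1 or the square $[-1,1]^2$.

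Let $N\ge2$ be the least integer with $R\subseteq[-N,N]^2$. Let $Q$ be the largest denominator of a vertex coordinate, and let $B$ be the bit length of the input. If $R$ is connected and contains $s$, then $N$ is at most a constant times the number of unit pixels that meet $R$, which is the parameter used in [11]. Some dependence on $N$ is unavoidable for explicit output, since covering $[-N,N]^2$ takes $\Omega(N)$ segments.

Lengths are measured in the $\ell_2$ norm for arbitrary motion and in the $\ell_1$ norm for rectilinear motion. In the latter case, we realize each segment of our output by two axis-parallel segments. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for area. Powers of two may have negative exponents.

A *route* is a motion $\gamma:[0,\infty)\to\mathbb R^2$ of speed at most 1 with $\gamma(0)=s$. Waiting is allowed, since deleting it never delays a detection. The area still uncovered at time $t$ is
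$$u_\gamma(t)=|R\setminus(\gamma[0,t]+\chi)|,$$
which is nonincreasing in $t$. The detection time $T$ of a uniformly distributed target satisfies
$$E[T\mid\gamma]=\frac{\Phi(\gamma)}{|R|},\qquad\text{where }\ \Phi(\gamma)=\int_0^\infty u_\gamma(t)\,dt .$$

**The expected detection time problem.** Find a route that minimizes $E[T\mid\gamma]$. We write $\Phi^*=\inf_\gamma\Phi(\gamma)$ and $\mathrm{OPT}=\Phi^*/|R|$.

If all vertices of $R$ lie in $\chi$, the robot need not move. We assume from now on that some vertex lies outside $\chi$.

**Lemma 1.** $\Phi^*\ge\varphi$, where $\varphi=2^{-12}N^{-2}Q^{-48}$.

*Proof.* Triangulate $R$ and take a triangle with a vertex $v\notin\chi$. Its coordinates have a common denominator $Q_1\le Q^6$. Its area is therefore at least $1/(2Q_1^2)$, and its diameter is at most $3N$. In the norm with unit ball $\chi$, the point $v$ has norm at least $1+g$, where $g=1/(3Q_1^2)$.

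Shrink the triangle about $v$ by the factor $g/(6N)$. No point of the smaller triangle is detected before time $g/2$. Hence
$$\Phi^*\ge\frac g2\Big(\frac g{6N}\Big)^2\frac1{2Q_1^2}=\frac1{3888N^2Q_1^8}\ge\varphi.\qquad\blacksquare$$

## 3 Lawn Mowing Problem with Deadlines

Our subroutine has $K$ equally spaced deadlines and pays for the area left uncovered at each of them. It is allowed to be one deadline late.

**Theorem 1.** Let $K\ge2$ and $\tau$ be powers of two, and let $L=K\tau$. Let $w_1,\dots,w_K\ge0$ and $0<\delta<1$ be rational. We can compute a polygonal route $\hat\gamma$ of length at most $(K+1)\tau$, and a number $V$, such that for every route $\gamma$,
$$\sum_{k=1}^K w_k\,u_{\hat\gamma}\big((k+1)\tau\big)\ \le\ V\ \le\ \sum_{k=1}^K w_k\big(u_\gamma(k\tau)+\delta\big).$$
If $B'$ is the bit length of all these data together with $R$, the running time is

- $2^{K^{O(1)}}(N+L+B')^{O(1)}$ for the disk;
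- $(N+L+1/L+1/\delta)^{K^{O(1)}}B'^{\,O(1)}$ for the square.

The proof takes the rest of this section. Each of its four steps adds at most $\tau/4$ to the length of the route.

### 3.1 Replacing a route by stops

Put $q=2^{12}K$, and define the following parameters.

- For the square, $\ell$ is the largest power of two not exceeding $\min\{\tau,\,1/16,\,\delta/(36(L+1)^2)\}$. Set $h=\ell/q$, $\chi_h=[-1+h/2,\,1-h/2]^2$ and $\delta'=\delta$.
- For the disk, set $\ell=\min\{\tau,q^{-2}\}$, $h=\ell/q^2$, $\chi_h=\chi$ and $\delta'=0$.

The points of $h\mathbb Z^2$ are called *stops*, and the $h\times h$ squares centered at them are called *pixels*. For a set $Z$ of stops, let $u(Z)=|R\setminus(Z+\chi_h)|$.

A *schedule* is a finite sequence of stops that starts at $s$, together with $K$ nested nonempty prefixes, the last of which is the whole sequence. We write $Z_k$ for the set of stops in the $k$th prefix. The schedule has *delay* $x$ if, for every $k$, the polygonal path through the $k$th prefix has length at most $(k+x)\tau$.

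**Lemma 2.** For every route $\gamma$ there is a schedule of delay $1/4$ with $u(Z_k)\le u_\gamma(k\tau)+\delta'$ for all $k$.

*Proof.* Cut $\gamma[0,L]$ into pieces of duration $\ell$. We insert into each piece some round trips to stops, and list $s$ and these stops in the order visited. The $k$th prefix comes from the pieces of $\gamma[0,k\tau]$. By the triangle inequality, the schedule has delay $1/4$ if the round trips have total length at most $\tau/4$.

*Square sensor.* At the end of each piece, visit the nearest stop. The total cost is at most $2hL/\ell\le\tau/4$. With $Y=Z_k+\chi_h$, we have
$$\gamma[0,k\tau]+\chi\subseteq Y+[-2\ell,2\ell]^2 .$$
Every horizontal line meets $Y$ in a union of intervals of length at least 1. Dilating horizontally by $2\ell$ therefore multiplies the area by at most $1+4\ell$. The same holds for the subsequent vertical dilation. Since $Y\subseteq[-L-1,L+1]^2$, the area lost is at most $9\ell\cdot4(L+1)^2\le\delta$.

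*Circular sensor.* We sample extreme points, as in the approximation of convex sets by polygons [5]. Fix a piece $\alpha$. Let $e_i$ be the unit vector at angle $2\pi i/q$, with indices modulo $q$, and let $z_i\in\alpha$ maximize $\langle\cdot,e_i\rangle$. The points $z_i$ appear in cyclic order on the convex hull of $\alpha$, whose perimeter is at most $2\ell$. So the numbers
$$\rho_i=\frac{2\pi}{q}\|z_{i+1}-z_i\|+h\qquad\text{satisfy}\qquad\sum_i\rho_i\le\frac{14\ell}{q}\le\frac18 .$$

Let $x=y+v$ with $y\in\alpha$ and $\|v\|\le1$. For some $i$ we have $v=\mu e_i+\nu e_{i+1}$ with $\mu,\nu\in[0,1]$. The extremality of $z_i$ and $z_{i+1}$ gives
$$\langle y-z_i,v\rangle\le\nu\langle z_{i+1}-z_i,e_{i+1}\rangle\le\nu\langle z_{i+1}-z_i,e_{i+1}-e_i\rangle\le\rho_i-h .$$
Also $\|y-z_i\|^2\le\ell^2\le h$. Thus $\|x-z_i\|^2\le1+2\rho_i$, and the disks of radius $1+\rho_i$ around the points $z_i$ cover $\alpha+\chi$.

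Now fix $z=z_i$ and $\rho=\rho_i\ge h$. In each of the four quadrants at $z$, choose a stop whose coordinates both differ from those of $z$ by an amount in $[2\rho,3\rho]$. A point of that quadrant at distance $t\le1+\rho$ from $z$ has squared distance at most $t^2-4\rho t+18\rho^2$ from the stop. This bound is convex in $t$. At $t=0$ and $t=1+\rho$ it equals $18\rho^2$ and $1-2\rho+15\rho^2$, and both values are at most 1.

So the four stops cover the disk of radius $1+\rho$ around $z$, and no coverage is lost. The four round trips from $z$ cost at most $48\rho$. Over all pieces, the cost is at most $672L/q\le\tau/4$. ∎

### 3.2 Making coverage local

Let $W=2^{17}K$. Let $\Delta$ be the least power of two with $\Delta\ge2\max\{W,N,2L\}$, and write $\Delta=2^dh$.

A *shift* is a pair $a,b\in\{0,h,\dots,\Delta-h\}$. Its *root* is the square of side $2\Delta$ with lower left corner $(-\Delta/2-a-h/2,\,-\Delta/2-b-h/2)$. The root contains $R$ and every path of length at most $2L$ from $s$. Quartering it repeatedly, down to the pixels, gives the *dissection squares*. Those of side $W$ are called *blocks*.

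We credit a stop only for what it covers in its own block:
$$\tilde u(Z)=\sum_{\text{blocks }\beta}\big|(R\cap\beta)\setminus((Z\cap\beta)+\chi_h)\big|\ \ge\ u(Z).$$
Adding stops to $Z$ never increases $\tilde u(Z)$.

**Lemma 3.** For every route $\gamma$ there is a schedule of delay $1/2$ such that, for at least a $1/W^2$ fraction of the shifts, $\tilde u(Z_k)\le u_\gamma(k\tau)+\delta'$ holds for all $k$.

*Proof.* Start with the schedule of Lemma 2. Call a point of $\frac12\mathbb Z^2$ *near* if it is within $\ell_\infty$ distance $3/2$ of a stop of this schedule. The path through the schedule splits into at most $2L+1$ parts of length at most 1. So there are at most $81(2L+1)$ near points.

For $a_0,b_0\in\{0,\dots,W-1\}$, consider the lines $x\equiv-a_0$ and $y\equiv-b_0\pmod W$. Call a near point *active* if it is within $5/2$ of one of them. For random $a_0,b_0$ this has probability at most $12/W$. Fix $a_0,b_0$ with at most $972(2L+1)/W$ active points. If $L<1$ there are none, and otherwise there are at most $2916L/W$.

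Visit each active point by a round trip from the earliest stop within $\ell_\infty$ distance $3/2$ of it. Each trip has length at most 6, so the total is at most $\tau/4$.

A $1/W^2$ fraction of the shifts have $\lfloor a\rfloor\equiv a_0$ and $\lfloor b\rfloor\equiv b_0\pmod W$. For these shifts, every side of a block is within distance 1 of one of the chosen lines.

Suppose that a point $x$ of a block $\beta$ was covered by an original stop $z\notin\beta$. Then $x$ is within distance 1 of $\partial\beta$. Choose $y\in\frac12\mathbb Z^2\cap\beta$ within $\ell_\infty$ distance $1/2$ of $x$. This point is active, and it belongs to every new prefix that contains $z$. Since $x\in y+\chi_h$, the point $x$ is now covered from its own block. ∎

### 3.3 Bounding the number of crossings

This step is Arora's structure theorem [2]. We include a proof because we need it for several paths with prescribed ends.

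Put $r=2^8KW^2$ and $\lambda=h/r$. Let $m$ be the least power of two with $m\ge r(d+1)$. The *portals* of a dissection square of side $\sigma$ are the points spaced $\max\{\sigma/m,\lambda\}$ apart along its boundary, starting at the corners. There are at most $4m$ of them. A portal that lies on the boundary of a smaller dissection square is also a portal of that square.

We define a graph $G$. Each pixel has its own complete graph, on its center and on $4r$ *nodes* spaced $\lambda$ apart along its boundary, corners included. The length of an edge is the distance between its ends, rounded up to a multiple of $\lambda$. If two pixels share a side, the two copies of each node on that side are joined by a *crossing edge* of length zero.

Take $K+1$ copies of $G$, called *layers*. Add an arc of length zero from each vertex to its copy in the next layer. A *layered walk* goes from $s$ in layer 1 to $s$ in layer $K+1$ and stays in the root. The last layer serves only to fix the endpoint, and its length is ignored. For a layered walk, $Z_k$ denotes the set of centers visited in layers $1,\dots,k$.

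The walk is *light* if, for every dissection square $S$, it crosses $\partial S$ at most $5r$ times in each layer, and only at portals of $S$.

**Lemma 4.** For every route $\gamma$ there are a shift and a light layered walk such that, for all $k\le K$, the length in layers $1,\dots,k$ is at most $(k+3/4)\tau$ and $\tilde u(Z_k)\le u_\gamma(k\tau)+\delta'$.

*Proof.* Take the schedule of Lemma 3, which does not depend on the shift. Put the path from the end of prefix $k-1$ to the end of prefix $k$ in layer $k$, starting from $s$ when $k=1$. Return to $s$ in layer $K+1$.

Follow each segment from pixel to pixel, treating a passage through a corner as two crossings. Move each crossing to the nearest node. Layers $1,\dots,K$ then use $t\le3L/h$ crossing edges, and their length has grown by at most $4t\lambda\le12L/r$.

We now modify each layer separately, viewing it as a multigraph, under a uniformly random shift. For a line $\Lambda$ between pixels, let $\sigma(\Lambda)$ be the largest side length of a dissection square with a side on $\Lambda$. For the lines that the walk crosses,
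$$\Pr[\sigma(\Lambda)\ge2^ih]=2^{-i}\quad(0\le i\le d),\qquad E[\sigma(\Lambda)]\le(d+1)h .$$
The dissection, projected onto $\Lambda$, defines dyadic intervals. These depend only on the coordinate of the shift parallel to $\Lambda$, whereas $\sigma(\Lambda)$ depends only on the other coordinate.

Each dyadic interval $I$ has two *rails*. They are the paths of $G$ that run along $I$ from node to node, one in the pixels on each side. We call the crossing edges between the two rails *rungs*. A rail itself uses crossing edges over perpendicular lines. Copies inserted as parts of rails are not counted or changed when those lines are processed.

*Patching.* Process the intervals of $\Lambda$ of length at most $\sigma(\Lambda)$, shortest first. If $I$ currently carries more than $r$ rungs of the multigraph, delete them and add the tree formed by the two rails and one rung.

The deletion changes the degree parity at an even set of vertices of this tree. Some subgraph of the tree has exactly that set as its odd-degree vertices. Add the edges of that subgraph once and the other tree edges twice. This preserves connectivity and all parities, leaves at most two rungs on $I$, and costs at most four times the length of $I$.

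Let $t_\Lambda$ be the original number of crossings of $\Lambda$. Each patch reduces the number of rungs by at least $r-1$. So if the process ran through all interval lengths up to $\Delta$, it would patch at most $t_\Lambda/(r-1)$ intervals, and this set of intervals is independent of $\sigma(\Lambda)$. Such an interval of length $2^ih$ is actually patched with probability $2^{-i}$. The expected cost is thus at most $4ht_\Lambda/(r-1)$.

*Moving to portals.* Each interval of length $\sigma(\Lambda)$ now carries at most $r$ rungs. Reroute each of them along the rails, through the nearest portal of the squares having that interval as a side. This costs at most $\sigma(\Lambda)/m$ per rung, hence at most $ht_\Lambda/r$ in expectation.

Finally, while some edge has at least three copies, delete two of them. Each layer is still connected and has the same odd-degree vertices. It therefore has an Euler trail with the original ends, visiting the original centers.

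*Lightness.* Suppose a rail along $\Lambda$ crosses a perpendicular line $\Lambda'$. It does so in the interior of a dyadic interval of length at most $\sigma(\Lambda)$, so $\sigma(\Lambda')<\sigma(\Lambda)$. This crossing is therefore at a corner of every dissection square whose boundary it crosses. A square has eight crossing edges at its corners, each used at most twice. All its other crossings are rungs at portals, at most $r$ per side. The total is at most $4r+16\le5r$.

*Length.* The total length added to layers $1,\dots,K$ is a nonnegative random variable with mean at most $(12+24+3)L/r$. Its mean over the shifts of Lemma 3 is at most $39W^2L/r\le\tau/4$. One of these shifts is as required. ∎

### 3.4 The dynamic program

We first dispose of the disk with $L<1$. Here $h\ge L/q^4$, so only $K^{O(1)}$ stops lie within distance $2L$ of $s$. Enumerate all schedules on these stops without repetitions, and estimate their prefix lengths from above to within $\tau/4$. Among the schedules certified to have delay 1, take one minimizing $\sum_kw_ku(Z_k)$, with areas evaluated as described below. Lemma 2 then gives Theorem 1. In all other cases we try every shift and proceed as follows.

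**Labels.** Put $\theta=1/(16K(d+2))$. Let $\mathcal L$ consist of 0 and the numbers $\lambda(1+\theta)^i\le2L$ with integer $i\ge0$. The *terminals* of a dissection square $S$ are the vertices of its pixels, in any layer, that are located at $s$ or at a portal of $S$. A *label* of $S$ consists of

- a list of at most $5r(K+1)+1$ ordered pairs of terminals, and
- $K$ length bounds from $\mathcal L$.

Each square has at most $(Kd)^{K^{O(1)}}$ labels. A *labelling* assigns a label to every dissection square, subject to three conditions.

1. In a pixel, the listed pairs can be joined by walks inside the pixel whose total length in each layer $k\le K$ is at most the $k$th bound.
2. In a larger square, the pairs listed by the four children can be arranged into chains whose ends are exactly the pairs listed by the square. Each pair of a child is used once, and consecutive pairs are linked by a crossing edge. Each bound is at least the sum of the corresponding bounds of the children.
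3. The root lists only the pair from $s$ in layer 1 to $s$ in layer $K+1$. For every $k$, its first $k$ bounds sum to at most $(k+1)\tau$.

For each label of a pixel that satisfies condition 1, fix walks that visit the center in the earliest possible layer, if they can visit it at all. Cycles before and after that visit can be removed, so exhaustive search finds these walks in $2^{K^{O(1)}}$ steps. The pixel labels then determine the sets $Z_k$. The *cost* of a labelling is $\sum_kw_k\tilde u(Z_k)$.

Every labelling yields a layered walk by chaining. The route $\hat\gamma$ through the centers visited in layers $1,\dots,K$ reaches all of $Z_k$ by time $(k+1)\tau$. So the cost is at least $\sum_kw_ku_{\hat\gamma}((k+1)\tau)$.

Conversely, take the walk of Lemma 4. In each square, list the ends of its maximal subwalks. Obtain the length bounds from the bottom up, each time rounding up to $\mathcal L$. This inflates lengths by a factor of at most $(1+\theta)^{d+2}\le1+1/(8K)$, so condition 3 holds. The resulting labelling has cost at most $\sum_kw_k(u_\gamma(k\tau)+\delta')$.

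It remains to find a cheapest labelling. The cost is a sum over blocks. Suppose we know, for each block and each of its labels, the least cost of a labelling inside that block. Then the values for larger squares follow by minimizing over quadruples of child labels that satisfy condition 2. We compute the block values separately for the two sensors.

**Circular sensor.** Since $L\ge1$, we have $h=q^{-4}$, and a block contains only $K^{O(1)}$ dissection squares. We enumerate all labellings inside it.

The regions whose areas we need are bounded by segments and circular arcs. Green's formula evaluates these areas in time polynomial in their description length and the number of digits required. We evaluate them from above, so that the errors over all blocks sum to at most $\delta$ for each $k$. Since $\delta'=0$, the least estimated cost is a valid value of $V$.

There are $4^d$ shifts and $O(4^d)$ squares per shift, where $2^d\le K^{O(1)}(N+L)$. Each square requires $(Kd)^{K^{O(1)}}$ steps. By the inequality $d^c\le c^ce^d$, this is at most $2^{K^{O(1)}}e^d$. The stated running time follows.

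**Square sensor.** Now the number of pixels in a block is not bounded in terms of $K$, so enumeration is too slow. Index pixels and their centers by integer pairs, and let $M=1/h$. The stop $(i',j')$ covers the pixel $(i,j)$ precisely when $|i-i'|<M$ and $|j-j'|<M$. By a *rectangle* we mean a possibly empty product of two index intervals.

**Lemma 5.** Let $S$ and $S'$ be dissection squares of the same side length, at most 1, that are not integer translates of each other. Let $Z$ be a set of stops in $S'$. Then the pixels of $S$ not covered by $Z$ form a rectangle, which depends only on the bounding box of $Z$.

*Proof.* We may assume $Z\ne\emptyset$. Write $S=I\times J$ and $S'=I'\times J'$. By symmetry, assume that $I$ and $I'$ differ modulo $M$. They are aligned dyadic intervals of the same length, and this length divides $M$. Hence they are disjoint modulo $M$.

The differences $i-i'$, for $i\in I$ and $i'\in I'$, thus form an interval containing no multiple of $M$. So $|i-i'|<M$ holds either for all such pairs or for none. In the latter case nothing in $S$ is covered.

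In the former case, let $j_-$ and $j_+$ be the extreme rows of $Z$. Since $j_+-j_-<M$, the covered pixels of $S$ are those with $j_--M<j<j_++M$. This interval is at least as long as $J$, so removing it from $J$ leaves an interval. ∎

Fix a block. Group its dissection squares of side at most 1 into *clusters*, where two squares are in the same cluster if they are integer translates of each other. Every cluster has $W^2$ squares. The unit squares form one cluster, and the children of the squares of a cluster form four clusters.

A *state* of a cluster $\mathcal C$ specifies, for every $S\in\mathcal C$, a label and rectangles $X_k(S),U_k(S)\subseteq S$ for $1\le k\le K$. Consider the labellings inside these squares that have the given labels and in which $X_k(S)$ is the bounding box of $Z_k\cap S$. The *value* of the state is the minimum, over these labellings, of
$$\sum_kw_k\sum_{S\in\mathcal C}\Big|\big(R\cap U_k(S)\big)\setminus\Big(\big(Z_k\cap\textstyle\bigcup\mathcal C\big)+\chi_h\Big)\Big| .$$
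It is infinite if there is no such labelling. Thus $U_k(S)$ is the part of $S$ that stops outside the cluster leave uncovered.

For a cluster of pixels, the labels determine the stops, and we compute the value directly. For any other cluster, enumerate the labels and bounding boxes of all $4W^2$ children that are consistent with the state.

For a child $S_1$ of $S$, let $U_k(S_1)$ be the set of pixels of $U_k(S)\cap S_1$ not covered by the stops of $Z_k$ in the other three child clusters. By Lemma 5, this set is determined by the enumerated boxes. It is an intersection of rectangles, hence a rectangle.

We now have a state for each child cluster. The objective is the sum of their four objectives, and their labellings can be chosen independently. So the value of the state is the least sum of four child values over the enumeration.

To obtain the block values, set $U_k(S)=S$ in the cluster of unit squares. Then minimize over its labels and boxes, and over the labels of the $O(W^2)$ larger squares in the block, subject to condition 2.

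All areas are rational and are computed exactly. The total number of states and transitions is $2^{dK^{O(1)}}$. Here $2^d=\Delta/h$ is polynomial in $K$, $N$, $L$, $1/L$ and $1/\delta$. This completes the proof of Theorem 1. ∎

## 4 Minimizing Expected Detection Time

We first show that the dependence on $1/\varepsilon$ cannot be polynomial. The reduction combines Nguyen's rooms and hallways [11] with a grid graph gap argument, as used for point targets in [13].

**Theorem 2.** Unless P = NP, no algorithm computes a polygonal route with expected detection time at most $(1+\varepsilon)\mathrm{OPT}$ in time polynomial in $N$, $Q$, $B$ and $1/\varepsilon$. This holds in simple polygons, for either sensor and either kind of motion.

*Proof.* The Hamiltonian path problem in grid graphs is NP-complete [10]. Take a connected grid graph with $n\ge2$ vertices, and try each vertex as the start $s$. Scale the graph by $D=100n^2$ and center a unit square room at every vertex. Join the rooms by hallways of width $(nD)^{-2}$ along a spanning tree. This gives a simple polygon with $N$, $Q$ and $B$ polynomial in $n$.

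If a Hamiltonian path starts at $s$, follow it and then walk around the tree. The hallways have area at most $1/(nD)$ and are covered by time $3nD$. So $\Phi^*\le D\binom n2+3$.

For any route of finite cost, order the rooms by the first time the robot is within distance 3 of their centers. No point of a room is detected before that time. Consecutive times differ by at least $D-6$, and by at least $\sqrt2D-6$ if the two vertices are not adjacent. If the order is not a Hamiltonian path, then
$$\Phi\ge(D-6)\tbinom n2+0.4D\ge D\tbinom n2+37n^2 .$$
For $\varepsilon=1/(2n^2)$, this exceeds $(1+\varepsilon)\big(D\binom n2+3\big)$. An approximate route therefore reveals a Hamiltonian path whenever one starts at $s$. ∎

**Approximation algorithm.** Given a rational $0<\varepsilon<1$, set
$$p=\lceil20/\varepsilon\rceil,\qquad A=2^p,\qquad K=A^2 .$$
Let $\delta$ be the largest power of two not exceeding $\varepsilon\varphi/(260AN^2)$, with $\varphi$ as in Lemma 1.

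For each *offset* $i\in\{0,\dots,p-1\}$, put $L_j=2^i\delta A^j$. Let $J$ be the least index with $L_J\ge11N^2$. For $j=1,\dots,J$, apply Theorem 1 with $\tau=\tau_j=L_j/K$ and
$$w_k=0\ \ (k<A),\qquad w_k=\tau_j\ \ (A\le k<K),\qquad w_K=4L_j .$$
Call the results $\hat\gamma_j$ and $V_j$. Keep the offset for which $\sum_jV_j$ is least.

The output route $\overline\gamma$ starts $\hat\gamma_j$ at time $3L_{j-1}$, follows it, and returns to $s$. It is back in time for the next round, because $3L_{j-1}+2(L_j+\tau_j)\le3L_j$.

At time $3L_J$ it begins to visit all integer points of $[-N,N]^2$, row by row. This takes time at most $2N+(2N+1)^2\le L_J$. So all of $R$ is covered by time $4L_J$.

**Running time.** Over all offsets, the numbers $L_j$ are distinct powers of two between $\delta$ and $11AN^2$. We have $K=2^{O(1/\varepsilon)}$ and $1/\delta\le2^{O(1/\varepsilon)}(NQ)^{O(1)}$. So Theorem 1 is applied $O(1/\varepsilon+\log(NQ))$ times, to data of bit length polynomial in $B$ and $1/\varepsilon$. Substituting these bounds gives the running times in Theorem 3 below.

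**Analyzing the approximation factor.** We first bound $\Phi(\overline\gamma)$ by the numbers $V_j$. For $1\le j\le J+1$, let $c_j=(4+1/A)L_{j-1}$. For $j\le J$ this equals $3L_{j-1}+(A+1)\tau_j$. Hence, for $A\le k\le K$,
$$u_{\overline\gamma}(t)\le u_{\hat\gamma_j}\big((k+1)\tau_j\big)\qquad\text{whenever }t\ge c_j+(k-A)\tau_j .$$
Apply this with $k=A,\dots,K-1$ on consecutive intervals of length $\tau_j$, starting at $c_j$. These intervals end after time $L_j$. The rest of $[c_j,c_{j+1}]$ therefore has length at most $4L_j$, and there we use $k=K$. By the choice of the weights,
$$\int_{c_j}^{c_{j+1}}u_{\overline\gamma}(t)\,dt\le V_j .$$
Nothing is uncovered after time $c_{J+1}$. The interval $[0,c_1]$ contributes at most $5L_0|R|\le20AN^2\delta$. Thus
$$\Phi(\overline\gamma)\le20AN^2\delta+\sum_{j=1}^JV_j .\tag{1}$$

Now let $\gamma$ be any route with $\Phi(\gamma)<\infty$, and consider any offset. The weights of round $j$ sum to at most $5L_j$. Since $u_\gamma$ is nonincreasing and $A\tau_j=L_{j-1}$, Theorem 1 gives
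$$V_j\le L_{j-1}u_\gamma(L_{j-1})+\int_{L_{j-1}}^{L_j}u_\gamma(t)\,dt+4L_ju_\gamma(L_j)+5L_j\delta .$$
Summing over $j$, and using $\sum_jL_j\le22AN^2$, we get
$$\sum_{j=1}^JV_j\le\Phi(\gamma)+5\sum_{j=0}^JL_ju_\gamma(L_j)+110AN^2\delta .\tag{2}$$

For every $x>0$ we have $x\,u_\gamma(x)\le2\int_{x/2}^xu_\gamma(t)\,dt$. Over all $p$ offsets, the intervals $(L_j/2,L_j]$ are disjoint. So some offset satisfies
$$\sum_{j=0}^JL_ju_\gamma(L_j)\le\frac{2\Phi(\gamma)}p .$$
The offset kept by the algorithm has a sum $\sum_jV_j$ no larger than that of this offset. Combining (1) and (2),
$$\Phi(\overline\gamma)\le\Big(1+\frac{10}p\Big)\Phi(\gamma)+130AN^2\delta\le\Big(1+\frac\varepsilon2\Big)\Phi(\gamma)+\frac\varepsilon2\,\varphi .$$
Take the infimum over $\gamma$, apply Lemma 1, and divide by $|R|$. This proves our main result.

**Theorem 3.** Let the target be uniformly distributed in a polygonal region $R$ with rational vertices, and let the robot move freely in the plane, with arbitrary or rectilinear motion. For every $0<\varepsilon<1$, a deterministic algorithm computes a polygonal route $\overline\gamma$ that covers $R$ and satisfies
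$$E[T\mid\overline\gamma]\le(1+\varepsilon)\,\mathrm{OPT}.$$
The running time is $2^{2^{O(1/\varepsilon)}}(N+B)^{O(1)}$ for a disk sensor and $(NQ)^{2^{O(1/\varepsilon)}}B^{O(1)}$ for a square sensor.

*Remark.* The dependence on $\varepsilon$ makes these algorithms theoretical. We do not know whether the square admits the same running time as the disk. Our results concern the lawn mowing mechanism only. We leave open whether the visibility-based mechanism of [11] also has an approximation scheme in simple polygons.

## References

1. Arkin, E.M., Fekete, S.P., Mitchell, J.S.B.: Approximation algorithms for lawn mowing and milling. Computational Geometry 17, 25–50 (2000)
2. Arora, S.: Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. Journal of the ACM 45, 753–782 (1998)
3. Arora, S., Karakostas, G.: Approximation schemes for minimum latency problems. SIAM Journal on Computing 32, 1317–1337 (2003)
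4. Chakraborty, N., Kasthurirangan, P.N., Mitchell, J.S.B., Nguyen, L., Perk, M.: Provable methods for searching with an imperfect sensor. arXiv:2410.06069 (2024)
5. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. Journal of Approximation Theory 10, 227–236 (1974)
6. Dumitrescu, A., Mitchell, J.S.B.: Approximation algorithms for TSP with neighborhoods in the plane. Journal of Algorithms 48, 135–159 (2003)
7. Fekete, S.P., Mitchell, J.S.B., Schmidt, C.: Minimum covering with travel cost. arXiv:1101.2360 (2011)
8. Hochbaum, D.S., Maass, W.: Approximation schemes for covering and packing problems in image processing and VLSI. Journal of the ACM 32, 130–136 (1985)
9. Huynh, K.C., Mitchell, J.S.B., Nguyen, L., Polishchuk, V.: Optimizing visibility-based search in polygonal domains. In: SWAT 2024. arXiv:2402.05420
10. Itai, A., Papadimitriou, C.H., Szwarcfiter, J.L.: Hamilton paths in grid graphs. SIAM Journal on Computing 11, 676–686 (1982)
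11. Nguyen, L.: Coverage path planning for minimizing expected time to search for an object with continuous sensing. arXiv:2408.00642 (2024)
12. Sitters, R.: Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. In: SODA 2014, 604–616. arXiv:1307.4289
13. Skachkov, D., Dorn, Y.: An efficient polynomial-time approximation scheme for the weighted Euclidean Minimum Latency Problem in fixed dimension. arXiv:2611.15425 (2026)
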